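\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title[Early leavers in childcare allocation]{Early leavers in two-period childcare allocation: the capacity cost of strategy-proofness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-period childcare allocation under time-invariant priorities. Families do not change facility, but they may rank stays for the first year, the second year, or both years in any order. A facility has $q^t$ regular seats and $e^t$ overflow seats in year $t$, and a family can block a matching only by claiming regular seats. Known results imply that two overflow seats per year guarantee an unblocked matching. We determine how many are needed to select one with a strategy-proof mechanism. A variant of Deferred Acceptance does so if every facility satisfies $e^1+e^2\ge\min\{q^1,q^2\}$. For any four numbers that violate this inequality, there is a market of identical facilities in which no mechanism does so. When both years have the same capacity and the same overflow, strategy-proofness therefore requires, in the worst case, an overflow of one half of capacity.
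\end{abstract}
\maketitle

\begin{flushright}
\emph{``\dots make it safe and sufficiently simple to participate in the market\dots''}\footnote{One of the tasks of a marketplace according to \cite{r08}.}
\end{flushright}

\section{Introduction}

Families do not all need childcare at the same time. Some need it from the end of parental leave until kindergarten, while others can wait a year. Still others need it only for the first year, because they expect to move or to have a relative available later. The periods that a family asks for may also depend on the facility, its fees and its location. An admission system has to fit these requests into the seats of each year, and it should do so without rewarding parents who misreport.

\cite{ar23}, motivated by the system used in Madrid, study the first two kinds of families. They allocate the seats of both years at once. A family either wants the same facility in both years or wants only a claim to a second-year seat. In this domain they obtain a stable and strategy-proof mechanism from the deferred acceptance algorithm of \cite{gs62}.

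Families who leave after the first year change the problem. Suppose that a facility rejects such a family in favor of a two-year family. Later, a second-year applicant displaces the two-year family. The first-year seat is now empty, and the earlier rejection has lost its justification. A facility can avoid this by exceeding its capacity. As far as existence is concerned, the remedy is cheap: a theorem of \cite{wxb26} on matching with couples implies that two additional seats per facility and year always suffice. We ask how many seats it takes to recover strategy-proofness as well.

We distinguish between the $q^t$ \emph{regular} seats and the $e^t$ \emph{overflow} seats of a facility in year $t$. A request may be refused only if, in one of the years requested, at least $q^t$ enrolled children have higher priority. Overflow seats may be used, but no family can demand one. We keep two assumptions of \cite{ar23}: priorities are the same in both years, and no family wants to change facility. Preferences are otherwise unrestricted. The answer is an exact threshold,
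\begin{equation}\label{eq:threshold}
e^1+e^2\ \ge\ \min\{q^1,q^2\}.
\end{equation}

If every facility satisfies \eqref{eq:threshold}, a simple mechanism respects all claims to regular seats (Theorem \ref{thm:stable}) and is strategy-proof (Theorem \ref{thm:sp}). The division of the overflow between the two years is immaterial. If \eqref{eq:threshold} fails, even by one seat, there is a market of identical facilities in which every mechanism that respects these claims can be manipulated (Theorem \ref{thm:lower}). Thus facilities with twenty seats a year need at most two more seats a year for existence, and ten more for strategy-proofness.

The impossibility covers all mechanisms, and it uses only profiles at which a stable matching exists without any overflow. We also consider families whose periods of attendance are fixed and known. For them, the threshold remains necessary if the market may also contain one-seat facilities that satisfy it. With identical facilities we prove a weaker bound, of about $29\%$ of capacity in the symmetric case (Proposition \ref{pro:fixed}). Finally, with $T$ periods and capacities that are constant over time, it suffices to multiply capacity by $1+\lfloor\log_2T\rfloor$. This order is optimal among admission rules that satisfy substitutability and the law of aggregate demand (Proposition \ref{pro:T}).

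\subsection{Related literature}

Our work belongs to the literature on near-feasible stable matchings. \cite{nv18} show that a market with couples has a stable matching once each capacity is changed by at most two. \cite{wxb26} reduce the change to one, or to two if capacities may only increase. \cite{nnt21} and \cite{c25} treat more general constraints. These bounds concern existence. We show that an exactly strategy-proof mechanism cannot attain any bound that is independent of capacity (Corollary \ref{cor:near}). Stability for enlarged capacities is more demanding than our requirement. Our impossibility therefore applies to it, whereas our mechanism is only claimed to protect regular seats.

The closest work on incentives is \cite{ki17}, who study hospitals with budgets. They give a strategy-proof mechanism with a multiplicative budget violation and a manipulable one with an additive violation. Their lower bound concerns existence, so it does not show that strategy-proofness needs the larger violation. In the childcare problem we prove such a separation and find its exact size.

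With rigid constraints, conflicts between incentives and priorities are studied by \cite{kmt14} and \cite{kk24} for daycare, by \cite{dkt23} for refugee resettlement, and by \cite{ey26} for general constraints. \cite{hm05} and \cite{hkw21} identify conditions on given choice functions under which stable and strategy-proof mechanisms exist. Their necessity arguments use auxiliary institutions with a single position, where one arrival forces one rejection. In Theorem \ref{thm:lower} no choice function is given and every facility has the same overflow, which the mechanism may use to stop rejection chains. The main step of the proof is to build chains that grow faster than the overflow can absorb them.

We borrow two ideas. Dividing a facility into seats with different eligibility rules is familiar from reserves and slot-specific priorities (\citealp{hyy13}; \citealp{ks16}). Proving impossibility by letting two sides force opposite stable matchings goes back to \cite{r82} and \cite{ab94}.

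Section \ref{sec:model} sets out the model. Section \ref{sec:results} contains the mechanism and the lower bounds, and Section \ref{sec:conclusion} discusses their scope.

\section{Model}\label{sec:model}

Let $I$ be a finite set of students and $S$ a finite set of childcare facilities, called schools. There are two periods. School $s$ has a strict priority order $\pi_s$ over $I$, which applies in both periods. In period $t$ it has a \emph{regular capacity} $q_s^t$ and an \emph{overflow} $e_s^t$, both non-negative integers. We call $(q_s^1,q_s^2,e_s^1,e_s^2)$ the \emph{type} of $s$, and $(I,S,\pi,q,e)$ a \emph{market}.

A \emph{stay} is a pair $(s,J)$, where $s\in S$ and $J$ is a nonempty subset of $\{1,2\}$. We abbreviate the three stays at $s$ as $(s,1)$, $(s,2)$ and $(s,12)$. In the notation of \cite{ar23} they are $(s,\emptyset)$, $(\emptyset,s)$ and $(s,s)$. Each student $i$ has a strict preference $\succ_i$ over stays and the outside option $\emptyset$. We describe it by the ordered list of her \emph{acceptable} stays, those that she prefers to $\emptyset$. A priority-only student of \cite{ar23} lists only stays $(s,2)$, and a student who insists on remaining lists only stays $(s,12)$. We allow every list.

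A \emph{matching} $\mu$ gives each student $i$ an assignment $\mu(i)$, which is a stay or $\emptyset$. Let $\mu^t(s)$ be the set of students who attend $s$ in period $t$. Student $i$ is \emph{outranked} at $s$ in period $t$ if at least $q_s^t$ members of $\mu^t(s)$ have higher priority than $i$ at $s$.

\begin{definition}\label{def:stable}
A matching $\mu$ is \emph{$e$-stable} if
\begin{enumerate}
\item[(i)] $|\mu^t(s)|\le q_s^t+e_s^t$ for every school $s$ and period $t$,
\item[(ii)] every student receives an acceptable stay or $\emptyset$, and
\item[(iii)] whenever $(s,J)\succ_i\mu(i)$, student $i$ is outranked at $s$ in some period $t\in J$.
\end{enumerate}
It is \emph{stable} if these conditions hold with zero overflow.
\end{definition}

Condition (iii) is the usual absence of blocking pairs, evaluated at the regular capacities.

\begin{remark}\label{rem:existence}
A matching that is stable for some capacities $\hat q$ with $q\le\hat q\le q+e$ is $e$-stable. Now regard each pair of a school and a period as a hospital, and each student as a couple with one member per period. By \citet[Corollary 4.4]{wxb26}, every market with couples has a stable matching after at most two positions are added to each hospital. Hence an $e$-stable matching exists whenever $e_s^t\ge2$ for all $s$ and $t$.
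\end{remark}

A \emph{mechanism} $\phi$ for a market assigns a matching to every preference profile. It is \emph{$e$-stable} if $\phi(\succ)$ is $e$-stable at every profile $\succ$. It is \emph{strategy-proof} if there are no profile $\succ$, student $i$ and report $\succ_i'$ with $\phi_i(\succ_i',\succ_{-i})\succ_i\phi_i(\succ)$.

We use two facts about student-proposing deferred acceptance ($SPDA$) in a one-to-one market between students and objects with strict priorities. First, every object that a student lists above her assignment goes to a student with higher priority (\citealp{gs62}). Second, no group of students can misreport so that all its members obtain strictly better objects (\citealp{df81}; see also \citealp[Chapter 4]{rs90}).

\section{Results}\label{sec:results}

Suppose that every school satisfies \eqref{eq:threshold}. We attach each overflow seat that we use to a regular seat of the \emph{other} period. A two-period student then competes for one regular seat only, and the problem becomes one-to-one.

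\smallskip
\noindent\textit{Ticket SPDA ($tSPDA$).}

\noindent\textsc{Step 1.} For each school $s$, fix integers $a_s^t$ with $0\le a_s^t\le e_s^t$ and $a_s^1+a_s^2=\min\{q_s^1,q_s^2\}$, independently of the reports. The school issues $q_s^t$ \emph{period-$t$ tickets} for $t=1,2$. It declares $a_s^2$ of its period-$1$ tickets and $a_s^1$ of its period-$2$ tickets \emph{flexible}. The others are \emph{plain}. Every period-$t$ ticket is \emph{valid} for $(s,t)$. A flexible ticket is also valid for $(s,12)$. All tickets of $s$ have the priority order $\pi_s$.

\noindent\textsc{Step 2.} Build a list of tickets for each student by going through her acceptable stays from best to worst. For each stay, append the valid tickets that are not yet on her list. Put plain tickets before flexible ones, and otherwise follow a fixed order.

\noindent\textsc{Step 3.} Run $SPDA$ between students and tickets. A student who obtains a ticket receives the stay for which it was appended to her list. Every other student receives $\emptyset$.
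\smallskip

Example \ref{ex:tickets} shows what the overflow is used for.

\begin{example}\label{ex:tickets}
There is one school $s$, with $q_s=(2,2)$ and $e_s=(1,1)$. It issues plain tickets $p^1,p^2$ and flexible tickets $f^1,f^2$, where the superscript is the period. Its priority order is $i_1,i_2,\dots,i_6$. Each student accepts one stay:

$i_1,i_2$: $(s,2)$, with ticket list $p^2,f^2$;

$i_3,i_4$: $(s,12)$, with ticket list $f^1,f^2$;

$i_5,i_6$: $(s,1)$, with ticket list $p^1,f^1$.

\noindent Table \ref{tab:tickets} follows the algorithm as the students enter. Without overflow, $i_3$ and $i_4$ would displace $i_5$ and $i_6$, who would have to be recalled after the arrival of $i_1$ and $i_2$. Under $tSPDA$, student $i_6$ loses $f^1$ to $i_3$, and second-period applicants cannot take this ticket. At the end $i_6$ is still outranked in period $1$, by $i_3$ and $i_5$, and $i_4$ is outranked in period $2$.
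\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
entrants & $p^1$ & $f^1$ & $f^2$ & $p^2$ & $\emptyset$ & enrollment\\
\hline\hline
$i_5,i_6$ & $i_5$ & $i_6$ & & & & $(2,0)$\\ \hline
$i_3$ & $i_5$ & $i_3$ & & & $i_6$ & $(2,1)$\\ \hline
$i_4$ & $i_5$ & $i_3$ & $i_4$ & & $i_6$ & $(3,2)$\\ \hline
$i_1$ & $i_5$ & $i_3$ & $i_4$ & $i_1$ & $i_6$ & $(3,3)$\\ \hline
$i_2$ & $i_5$ & $i_3$ & $i_2$ & $i_1$ & $i_4,i_6$ & $(2,3)$\\ \hline
\end{tabular}
\smallskip
\caption{Tentative ticket holders in Example \ref{ex:tickets}.}
\label{tab:tickets}
\end{table}

We first check that every refusal is justified in a single period. This needs an argument for two-period requests, because the flexible tickets are divided between the periods.

\begin{theorem}\label{thm:stable}
If every school satisfies \eqref{eq:threshold}, then $tSPDA$ is $e$-stable.
\end{theorem}

\begin{proof}
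Let $\mu$ be the outcome. A student who attends $s$ in period $t$ holds a period-$t$ ticket or a flexible ticket of the other period. There are $q_s^t+a_s^t\le q_s^t+e_s^t$ such tickets, which gives (i). Condition (ii) holds because tickets are appended only for acceptable stays.

For (iii), suppose that $(s,J)\succ_i\mu(i)$. Every ticket valid for $(s,J)$ is on the list of $i$, above the ticket that she obtains, if any. Hence all these tickets are held by students with higher priority than $i$. Note also that the holder of a period-$t$ ticket always attends in period $t$.

First, let $J=\{t\}$. All $q_s^t$ period-$t$ tickets are valid for $(s,J)$, so $i$ is outranked in period $t$.

Second, let $J=\{1,2\}$. All $\min\{q_s^1,q_s^2\}$ flexible tickets of $s$ are held by students with higher priority than $i$. If they all receive $(s,12)$, then $i$ is outranked in a period with the smaller regular capacity. Otherwise, for some $t$, a student $j$ holds a flexible period-$t$ ticket and receives $(s,t)$. Her ticket was appended for $(s,t)$, so she lists all plain period-$t$ tickets of $s$ above it. These tickets are held by students with higher priority than $j$, and hence than $i$. Thus all period-$t$ tickets of $s$, plain or flexible, are held by students with higher priority than $i$, and $i$ is outranked in period $t$.
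\end{proof}

The incentive properties are inherited from the one-to-one market.

\begin{theorem}\label{thm:sp}
If every school satisfies \eqref{eq:threshold}, then $tSPDA$ is strategy-proof. Moreover, no group of students can misreport so that all its members are strictly better off.
\end{theorem}

\begin{proof}
The ticket list of a student depends only on her own report. Suppose that a group misreports and that each member $i$ obtains a stay $x_i$ that she prefers to her truthful assignment. Then $x_i$ is acceptable to her, and her new ticket is valid for $x_i$. By Step 2, this ticket is on her truthful ticket list, above the ticket that she obtains under truthful reporting, if any. The group has therefore manipulated $SPDA$ in the ticket market to the strict benefit of all its members, which is impossible.
\end{proof}

\begin{remark}
Suppose that $a_s^2=0$ for every school and that no student lists a stay $(s,1)$. Then no period-$1$ ticket is used, enrollment stays within the regular capacities, and the outcome is stable. In particular, this version of $tSPDA$ uses no overflow for the two kinds of families considered by \cite{ar23}.
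\end{remark}

\subsection{Maximal domain}

We now show that the types satisfying \eqref{eq:threshold} form the largest domain of schools on which $e$-stability and strategy-proofness can be guaranteed together.

\begin{theorem}\label{thm:lower}
Let $e^1+e^2<\min\{q^1,q^2\}$. There is a market in which every school has type $(q^1,q^2,e^1,e^2)$ and no $e$-stable mechanism is strategy-proof. More precisely, under every $e$-stable mechanism for this market, some student misses her first choice at some profile and obtains it by listing nothing else.
\end{theorem}

We describe the market, prove two lemmas about its $e$-stable matchings, and then prove the theorem. Put
\[
k=\min\{q^1,q^2\},\qquad \delta=k-e^1-e^2\ge1,\qquad K=\lceil k/\delta\rceil,\qquad M=2K^2 .
\]
We may assume that $q^1=q^2=k$. Indeed, if $q^t>k$, add for each school $s$ a set of $q^t-k$ students who list only $(s,t)$ and have the highest priority at $s$. Every $e$-stable matching admits them, and its restriction to the other students is $e$-stable for regular capacities $(k,k)$.

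The market has two halves, indexed by $z\in\{0,1\}$. Half $z$ has $K$ schools $g_1^z,\dots,g_K^z$, called \emph{gates}, and $M$ schools $h_1^z,\dots,h_M^z$, called \emph{amplifiers}. Its \emph{route} is the following list of stays, which ends at the gates of the other half:
\[
R^z:\quad (h_1^z,12),\ \dots,\ (h_M^z,12),\ (g_1^{1-z},2),\ \dots,\ (g_K^{1-z},2).
\]
Half $z$ has the following students.
\begin{itemize}
\item Each gate $g$ has $k$ \emph{stayers}, who list only $(g,12)$.
\item Each gate $g$ has $k-e^2$ \emph{leavers}, who list $(g,1)$ and then $R^z$.
\item For each $t\in\{1,2\}$, each amplifier $h_j^z$ has $k$ \emph{period-$t$ residents}. They list $(h_j^z,t)$ and then the part of $R^z$ that follows $(h_j^z,12)$.
\end{itemize}
A student is a \emph{visitor} of a school if that school appears on her list after the first position. Every school ranks its visitors above all other students. Every gate ranks its stayers above its leavers. Priorities are otherwise arbitrary. Each school appears on exactly one route, so all its visitors request the same stay there.

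Let $A^z$ be the set of leavers of half $z$. For $Z\subseteq A^0\cup A^1$, let $\succ^Z$ be the profile in which the members of $Z$ list only their first choice and all other lists are as above. Priorities do not depend on $Z$. In both lemmas, $\mu$ is an arbitrary $e$-stable matching at $\succ^Z$.

\begin{lemma}\label{lem:off}
If every member of $A^z\setminus Z$ obtains her first choice, then at least $K\delta$ members of $A^{1-z}$ miss theirs.
\end{lemma}

\begin{proof}
No member of $A^z$ receives a stay on $R^z$. We show by induction on $j$ that all residents of $h_j^z$ obtain their first choice. The visitors of $h_j^z$ are the members of $A^z$ and the residents of earlier amplifiers, so none of them attends $h_j^z$. Only its $k$ period-$t$ residents can then attend it in period $t$. None of them is outranked in that period, and condition (iii) gives each her first choice.

It follows that no visitor attends a gate of half $1-z$. At such a gate no stayer is outranked in either period, so all $k$ stayers are admitted. By condition (i), at most $e^1$ of its $k-e^2$ leavers are admitted. Hence at least $\delta$ leavers miss their first choice at each of the $K$ gates.
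\end{proof}

\begin{lemma}\label{lem:on}
If at least $K\delta$ members of $A^z\setminus Z$ miss their first choice, then every member of $A^{1-z}$ obtains hers.
\end{lemma}

\begin{proof}
Say that a student \emph{reaches} a stay if she lists it and receives nothing better. Let $n_j$ be the number of students who reach the $j$-th stay of $R^z$, and $x_j$ the number who receive it. By hypothesis, $n_1\ge K\delta\ge k$.

We claim that
\begin{equation}\label{eq:fill}
n_j\ge k\quad\text{implies}\quad x_j\ge k .
\end{equation}
This is clear if $x_j=n_j$. Otherwise, some visitor reaches the stay and is refused, so she is outranked at that school. Only visitors have higher priority than a visitor. Hence at least $k$ visitors attend the school, and they all hold the $j$-th stay.

Let $j\le M$ and suppose that $n_j\ge k$. The $x_j$ visitors at $h_j^z$ attend in both periods. At most $k+e^t-x_j$ period-$t$ residents can be admitted, so at least $x_j-e^t$ of them miss their first choice. They reach the next stay of the route, as do the $n_j-x_j$ refused visitors. By \eqref{eq:fill},
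\[
n_{j+1}\ \ge\ (n_j-x_j)+(x_j-e^1)+(x_j-e^2)\ \ge\ n_j+\delta .
\]
Induction gives $n_{M+1}\ge M\delta\ge2kK$.

Each gate admits at most $k+e^2\le2k$ visitors. Thus the stay at the $r$-th gate of half $1-z$ is reached by at least $2kK-2k(r-1)\ge k$ students. By \eqref{eq:fill}, each of these gates has at least $k$ visitors in period $2$, and so it admits at most $e^2$ stayers. In period $1$ it is attended only by its stayers and leavers. For any of its leavers, the number of other students attending in that period is therefore at most
\[
e^2+(k-e^2-1)=k-1 .
\]
She is not outranked, so she obtains her first choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $\phi$ is $e$-stable and that the manipulation described in the theorem never succeeds. Fix $z$. We claim that for every $Z\subseteq A^z$, all members of $A^z$ obtain their first choice in $\phi(\succ^Z)$.

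We use downward induction on $|Z|$. Let $i\in A^z\setminus Z$. By the induction hypothesis, she obtains her first choice at $\succ^{Z\cup\{i\}}$. She can produce that profile from $\succ^Z$ by listing only her first choice, so she must obtain it at $\succ^Z$ as well. Thus the hypothesis of Lemma \ref{lem:off} holds. In the initial case $Z=A^z$, it holds vacuously. By that lemma, at least $K\delta$ members of $A^{1-z}$ miss their first choice, and none of them belongs to $Z$. Lemma \ref{lem:on}, applied to half $1-z$, shows that all members of $A^z$ obtain their first choice, including those in $Z$. This proves the claim.

Now take $Z=\emptyset$ and apply the claim to both values of $z$. All leavers of both halves obtain their first choice in $\phi(\succ^\emptyset)$. This contradicts Lemma \ref{lem:off}.
\end{proof}

\begin{remark}\label{rem:scope}
Every profile used in the proof has a stable matching. For $Z\subseteq A^z$, give first choices to the leavers and residents of half $z$ and to the stayers of half $1-z$, and to nobody else. Then let each school on $R^{1-z}$, in turn, admit the $k$ highest-priority visitors who reach it. At least $k$ students start along this route, each amplifier increases their number by $k$, and $M\ge K$. So every school on the route admits exactly $k$ visitors. Every refusal is justified by $k$ visitors or by $k$ stayers, and no overflow is used.
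\end{remark}

\begin{remark}\label{rem:lottery}
The proof also applies to mechanisms that return a lottery over $e$-stable matchings. Read ``obtains her first choice'' as ``obtains it with probability one'', and apply the lemmas to each matching in the support. Under every such mechanism, some student can turn an uncertain or unavailable first choice into a certain one.
\end{remark}

Theorems \ref{thm:stable}--\ref{thm:lower} give the characterization.

\begin{corollary}\label{cor:domain}
Let $\mathcal D$ be a set of school types. Every market whose schools have types in $\mathcal D$ has an $e$-stable and strategy-proof mechanism if and only if every type in $\mathcal D$ satisfies \eqref{eq:threshold}. For the type $(k,k,d,d)$, the condition is $d\ge k/2$.
\end{corollary}

For the type $(k,k,d,d)$ with $d\le(1/2-\varepsilon)k$, our market has $2K+4K^2$ schools, where $K\le\lceil1/(2\varepsilon)\rceil$. The number of schools thus does not grow with their size. We also obtain a bound for near-feasible stability in the sense of \cite{nv18}.

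\begin{corollary}\label{cor:near}
Let $Q$ and $d$ be integers with $0\le d<Q/5$. There is a market with all capacities equal to $Q$ in which no strategy-proof mechanism always returns a matching that is stable for some capacities in $[Q-d,Q+d]$. If capacities must lie in $[Q,Q+d]$, the same holds for every $0\le d<Q/2$.
\end{corollary}

\begin{proof}
By Remark \ref{rem:existence}, such a mechanism is $e$-stable for the type $(Q-d,Q-d,2d,2d)$ in the first case and for $(Q,Q,d,d)$ in the second. Both types violate \eqref{eq:threshold}, so Theorem \ref{thm:lower} applies.
\end{proof}

The students in Theorem \ref{thm:lower} ask for different periods at different schools. Say that students have \emph{fixed periods} if each student $i$ has a publicly known set $J_i$ and can list only stays $(s,J_i)$. This domain adds just one kind of family to those of \cite{ar23}, namely families with $J_i=\{1\}$.

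\begin{proposition}\label{pro:fixed}
Let $\tau=(q^1,q^2,e^1,e^2)$ violate \eqref{eq:threshold}, and let $k=\min\{q^1,q^2\}$.
\begin{enumerate}
\item[(a)] There is a market with fixed periods, whose schools have types $\tau$, $(1,1,0,1)$ and $(1,1,1,0)$, in which no $e$-stable mechanism is strategy-proof.
\item[(b)] If $(k-e^1)^2+(k-e^2)^2>k^2$, there is such a market in which all schools have type $\tau$.
\end{enumerate}
\end{proposition}

The two small types in (a) satisfy \eqref{eq:threshold}. Hence, even with fixed periods, no type can be added to the domain defined by \eqref{eq:threshold}. For $e^1=e^2=d$, the condition in (b) reads $d<(1-1/\sqrt2)k$.

\begin{proof}
The proof of Theorem \ref{thm:lower} uses only Lemmas \ref{lem:off} and \ref{lem:on}. It is therefore enough to build markets with fixed periods in which both lemmas hold. As before, assume $q^1=q^2=k$.

(a) Let $i$ be a leaver or a resident, and let $t$ be the period of her first choice. Add two schools with one regular seat in each period: $u_i$, with no overflow in period $t$, and $v_i$, with no overflow in period $2$. Each has one overflow seat in its other period. Replace $i$ by three students, who take her place in the priority orders of the original schools.
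\begin{itemize}
\item Student $i'$ has periods $\{t\}$. She lists the first choice of $i$ and then $u_i$.
\item Student $i''$ has periods $\{1,2\}$. She lists $u_i$, the amplifiers of which $i$ is a visitor, and $v_i$.
\item Student $i'''$ has periods $\{2\}$. She lists $v_i$ and then the gates of which $i$ is a visitor.
\end{itemize}
Original schools are listed in their original order. School $u_i$ ranks $i'$ first, and $v_i$ ranks $i''$ first. When $i\in Z$, student $i'$ omits $u_i$.

Consider an $e$-stable matching. If $i'$ obtains her first choice or $i\in Z$, then $i''$ attends $u_i$ and $i'''$ attends $v_i$. Otherwise $i'$ attends $u_i$, which excludes $i''$ from it. In that case, either $i''$ attends an amplifier and $i'''$ attends $v_i$, or $i''$ attends $v_i$ and excludes $i'''$ from it. So at most one of the three attends an original school. Give that stay to $i$, and give her $\emptyset$ if there is none.

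In each case, any stay that $i$ prefers to this assignment at $\succ^Z$ is preferred by one of the three students to her own assignment. The result is therefore $e$-stable in the original market. Both lemmas carry over, with $i'$ in the role of each leaver $i$.

(b) Put $\theta_t=1-e^t/k\in(0,1]$ and $\gamma=\theta_1^2+\theta_2^2>1$. We keep the gates, with a number $K$ to be chosen, and replace the amplifiers.

Let $V$ be a set of students with the same periods $J$, each of whom lists only her first choice so far. To \emph{attach a line} to $V$, create $|V|$ new schools and append them, in a common order, to the lists of all members of $V$. The new schools rank $V$ above all other students. If $J=\{1,2\}$, each new school is the first choice of $k$ new residents with periods $\{1\}$ and of $k$ with periods $\{2\}$. If $J=\{t\}$, it is the first choice of $k$ new residents with periods $\{1,2\}$.

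A line has two properties in every $e$-stable matching. First, if no member of $V$ attends it, all its residents obtain their first choice. Second, suppose that $n$ members of $V$ list the line and miss their first choice. Fix a kind of resident, and let $t$ be the period that this kind shares with $V$. Then
\begin{equation}\label{eq:line}
\text{at least }\theta_t(n-k)\text{ residents of this kind miss their first choice.}
\end{equation}
To see this, note that a school of the line that refuses a member of $V$ enrolls at least $k$ other members of $V$. As there are $|V|$ schools, all $n$ students are placed on the line. Every school that precedes the last one they use enrolls at least $k$ of them. So at least $n-k$ of them attend schools that enroll at least $k$ of them. A school that enrolls $x\ge k$ of them refuses at least $x-e^t\ge\theta_tx$ residents of the given kind. Summing gives \eqref{eq:line}.

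In each half $z$, attach a line to $A^z$ and let $V_0$ be the set of its residents. Given $V_r$, attach a line to it, and then attach one line to each of the two kinds of residents of that line. Let $V_{r+1}$ be the set of residents of the last two lines. All members of each $V_r$ have periods $\{1,2\}$. Stop at $V_D$, for a number $D$ to be chosen, and attach a final line to it. The period-$2$ residents of the final line go on to list the gates of half $1-z$, in order, and have the highest priority there. Its period-$1$ residents list nothing more.

The first property of lines gives Lemma \ref{lem:off} as before. Under the hypothesis of Lemma \ref{lem:on}, let $m_r$ be the number of members of $V_r$ who miss their first choice. By \eqref{eq:line},
\[
m_0\ge\theta_1(K\delta-k),\qquad
m_{r+1}\ge\sum_{t=1}^2\theta_t\bigl(\theta_t(m_r-k)-k\bigr)\ge\gamma m_r-4k .
\]
Let $m^*=4k/(\gamma-1)$, so that $m_{r+1}-m^*\ge\gamma(m_r-m^*)$. Choose $K$ with $\theta_1(K\delta-k)\ge m^*+1$. Then $m_r\ge\gamma^r$. Choose $D$ with $\theta_2(\gamma^D-k)\ge2kK$. By \eqref{eq:line}, at least $2kK$ students reach the first gate of half $1-z$. The last paragraph of the proof of Lemma \ref{lem:on} now applies unchanged.
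\end{proof}

On the side of preferences, Theorem \ref{thm:stable} does need the assumption that no student changes school. Write $[s,s']$ for attending $s$ in period $1$ and $s'$ in period $2$. Extend condition (iii) by requiring that a student who prefers $[s,s']$ to her assignment be outranked at $s$ in period $1$ or at $s'$ in period $2$.

\begin{example}\label{ex:switch}
Let $N=d+2$, where $d\ge1$ is arbitrary. Schools $w,v_1,\dots,v_N$ have type $(1,1,d,0)$, which satisfies \eqref{eq:threshold}. For $1\le j\le N$, student $i_j$ lists $[w,v_j]$ and then, if $j\ge2$, $(v_{j-1},2)$. School $w$ has the priority order $i_1,\dots,i_N$, and $v_j$ ranks $i_{j+1}$ first for $j<N$.

Suppose that an $e$-stable matching exists. Since $w$ can admit only $N-1$ students, someone misses her first choice. Let $i_j$ be the last such student. If $j\ge2$, she obtains $(v_{j-1},2)$, so $i_{j-1}$ also misses her first choice. Repeating the argument, none of $i_1,\dots,i_j$ attends $w$. By the choice of $j$, nobody attends $v_j$. Hence $i_j$ is outranked at neither school of her first choice, a contradiction.
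\end{example}

\subsection{More than two periods}

Now let there be $T$ periods, and let a stay be a pair $(s,J)$ with $J$ an interval of $\{1,\dots,T\}$. Suppose that each school has the same regular capacity $q_s$ in all periods. Definition \ref{def:stable} applies as it stands.

Our lower bound here concerns admission rules rather than all mechanisms. Consider one school with regular capacity $k$ and a finite set of potential applicants, each requesting one interval. An \emph{admission rule} $C$ selects a subset $C(Y)$ of every set $Y$ of applicants, so that each rejected applicant is outranked by $k$ members of $C(Y)$ in one of her periods. The rule is \emph{substitutable} if $C(Y')\cap Y\subseteq C(Y)$ whenever $Y\subseteq Y'$. It satisfies the \emph{law of aggregate demand} if $|C(Y)|\le|C(Y')|$ whenever $Y\subseteq Y'$. These are the conditions under which \cite{hm05} show that deferred acceptance is strategy-proof.

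\begin{proposition}\label{pro:T}
Let there be $T$ periods, with regular capacities that are constant over time.
\begin{enumerate}
\item[(a)] If $e_s^t\ge q_s\lfloor\log_2T\rfloor$ for all $s$ and $t$, there is an $e$-stable and strategy-proof mechanism.
\item[(b)] For every $k\ge1$ there are a set of applicants and a priority order for which every substitutable admission rule that satisfies the law of aggregate demand enrolls, in some period, at least
\[
\frac kT\sum_{\ell=1}^T\Bigl\lfloor\frac T\ell\Bigr\rfloor\ >\ k(\ln T-1)
\]
students.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We group intervals as in a standard interval tree. The \emph{level} of a period $p$ is the largest $v$ such that $2^v$ divides $p$. Between two distinct periods of equal level lies a period of higher level. Hence each interval $J$ has a unique period $p(J)$ of maximum level. School $s$ issues $q_s$ tickets for each period $p$, valid for the stays $(s,J)$ with $p(J)=p$. Apply Steps 2 and 3 of $tSPDA$, treating all tickets as plain. Strategy-proofness follows as in Theorem \ref{thm:sp}. If $(s,J)\succ_i\mu(i)$, all tickets of $s$ for $p(J)$ are held by students with higher priority than $i$, so she is outranked in period $p(J)$.

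Suppose that $J$ and $J'$ both contain $t$ and that $p(J)\ne p(J')$ have the same level. Then the interval $J\cup J'$ contains a period of higher level, which is impossible. The students attending $s$ in period $t$ therefore hold tickets for at most one period of each level. There are $1+\lfloor\log_2T\rfloor$ levels, which gives condition (i).

(b) For $\ell=1,\dots,T$, take $\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$, and let $N_\ell$ consist of $k$ applicants for each of them. Give higher priority to longer requests. Put $Y_0=\emptyset$ and $Y_\ell=Y_{\ell-1}\cup N_\ell$. Let $W_\ell$ be the total length of the requests in $C(Y_\ell)$.

No member of $N_\ell$ can be outranked by members of $Y_\ell$, so $N_\ell\subseteq C(Y_\ell)$. By substitutability, the other members of $C(Y_\ell)$ belong to $C(Y_{\ell-1})$. By the law of aggregate demand, at most $|N_\ell|$ members of $C(Y_{\ell-1})$ are dropped. Each of them requests at most $\ell-1$ periods. Hence
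\[
W_\ell-W_{\ell-1}\ \ge\ \ell|N_\ell|-(\ell-1)|N_\ell|\ =\ k\lfloor T/\ell\rfloor .
\]
Sum over $\ell$, and note that $C(Y_T)$ enrolls at least $W_T/T$ students in some period. The strict inequality follows from $\lfloor T/\ell\rfloor>T/\ell-1$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Once families may leave after the first year, existence and incentives have very different costs. Two overflow seats per school and year always allow the claims to regular seats to be respected. To guarantee that they can be respected by a strategy-proof mechanism, a school needs as many overflow seats, over the two years together, as it has regular seats in its smaller year. It may place them in whichever year they are cheaper to provide.

Nothing in the two-period results depends on the periods being years. They apply equally to a facility that offers morning, afternoon and full-day care. By the translation in Remark \ref{rem:existence}, Corollary \ref{cor:near} also holds for matching with couples.

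Our lower bounds are worst-case statements about exact guarantees. They do not cover approximate strategy-proofness or mechanisms that may fail with small probability. Two questions remain open. For identical schools and fixed periods, the overflow needed in the symmetric case lies between $1-1/\sqrt2$ and $1/2$ of capacity, up to rounding, and we do not know its value. For $T$ periods, we do not know whether a mechanism outside the class in Proposition \ref{pro:T}(b) can avoid the logarithmic factor.

\end{document}
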